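# Dependence Metrics That Follow Mutual Information Locally Follow It Globally

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiveti and Oommen proved that, for binary features, the chi-squared metric rises and falls with mutual information when probability is moved between two cells of a contingency table. They regarded this property as too local to determine a dependence tree. We ask how much it determines on larger alphabets. We consider tables with positive entries, and metrics that are unchanged by relabelling values or by splitting a value into indistinguishable copies. If such a metric has the local property on all finite alphabets, then each of its maximum spanning trees is a Chow–Liu tree. If it is also continuous, it is a strictly increasing function of mutual information. No additivity or functional form is assumed. For $k$-valued features with pairwise probabilities at least $\varepsilon$, the property on alphabets of size up to $k+O(\log(k/\varepsilon))$ already limits the loss to $\varepsilon$ per edge. Without spare values, a smooth metric with the property can misrank two tables whose informations differ by almost $\log k$. The positive results follow from a transfer theorem: a table can be turned into any table of smaller information by finitely many splits, merges, relabellings and information-decreasing transfers between cells.

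**Keywords:** Dependence trees, mutual information, chi-squared statistic, contingency tables, principle of transfers.

## 1 Introduction

A joint distribution of many discrete features is usually too large to estimate or to store. A standard remedy is to approximate it by a distribution in which each feature depends on one parent. Chow and Liu [2] showed that the best such approximation is given by a maximum spanning tree, each edge being weighted by the mutual information $I^*$ of its two features.

Valiveti and Oommen [11] proposed the chi-squared metric $I_\chi$ as a cheaper weight. Their Theorem 1 states that, on $2\times2$ tables, the derivatives of $I_\chi$ and $I^*$ have the same sign when probability is moved from one cell to another. They conjectured the same for larger tables. They also cautioned that the property is local. It compares a table with its neighbours, whereas a spanning tree algorithm compares unrelated tables.

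This paper asks what the local property implies for an *arbitrary* metric. Can a metric have it on large alphabets and still choose a different tree? The property leaves much freedom at a typical table, since it fixes only the order of the partial derivatives. Nevertheless, for positive tables and for metrics invariant under relabelling and splitting of values, we prove the following.

1. If the property holds on all finite alphabets, the metric respects every strict comparison made by $I^*$. Its trees are therefore optimal.
2. If it holds on alphabets of size up to $k+C\log(k/\varepsilon)$, where $C$ is an absolute constant, the metric respects every difference of at least $\varepsilon$ between $k\times k$ tables with entries at least $\varepsilon$.
3. If it holds only up to size $k$, the metric may reverse a difference arbitrarily close to the full range $\log k$.

### 1.1 Transfers and Earlier Characterizations

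The closest earlier work concerns the measurement of segregation. There the rows of a table are population groups and the columns are schools. The *principle of transfers* requires an index to fall when members of a group move to a school in which that group has a smaller share. Reardon and Firebaugh [8] examined six multigroup indices, including a normalized chi-squared statistic, and found that only normalized mutual information obeys the principle. Uniqueness among additive formulas is also closely related to the classical characterization of the logarithmic scoring rule [10]. We claim no novelty for uniqueness of that kind, or for the failure of $I_\chi$ itself.

Frankel and Volij [3] characterized the ordering given by mutual information through several axioms, among them a separability axiom. Fullwood [4] characterized its numerical value. Our characterization has no axiom that relates a table to its parts. Transfers are also known to describe *partial* orders of informativeness: see Lasso de la Vega and Volij [6] for the Lorenz and Blackwell orders with two groups, and Cheng and Kim [1] for local tests of monotonicity. We show that with three or more groups of fixed sizes, transfers realize every strict comparison made by mutual information. To our knowledge, this result and the logarithmic bound are new.

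The proof borrows three general ideas. Reusing a small auxiliary system in many batches is the argument behind the cancellation law of Lieb and Yngvason [7]. Many small diffusive steps can imitate a reversible operation, as in Kolmes and Fisch [5]. Recursive halving saves workspace, as in Savitch [9].

Section 2 gives the definitions. Section 3 proves the transfer theorem, with one lemma deferred to the Appendix. Section 4 derives the three statements above.

## 2 Dependence Trees and Local Agreement

A *table* is a matrix $P=(p_{ij})$ of positive numbers with sum 1. Its row sums are $a_i$ and its column sums are $b_j$. With natural logarithms, put

$$r_{ij}=\frac{p_{ij}}{a_ib_j},\qquad I^*(P)=\sum_{i,j}p_{ij}\log r_{ij},\qquad I_\chi(P)=\sum_{i,j}p_{ij}r_{ij}-1 .$$

Let $W$ be a distribution of $N$ features and $\tau$ a spanning tree on them. Let $W_\tau$ be the Markov distribution on $\tau$ with the same edge marginals as $W$, and let $D$ denote Kullback–Leibler divergence.

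**Theorem 0** (Chow and Liu [2])

$D(W\|W_\tau)+\sum_{e\in\tau}I^*(e)$ does not depend on $\tau$. Hence the maximum spanning trees $\tau^*$ for $I^*$ are exactly the minimizers of $D(W\|W_\tau)$.

We also use two standard facts: $I^*$ is convex when the row sums are fixed, and adding two columns together cannot increase it.

The derivative of $I^*$ in a direction $v$ with $\sum v_{ij}=0$ is

$$\sum_{i,j}v_{ij}\log r_{ij}. \tag{1}$$

A *transfer* moves a positive amount from a cell $c$ to a cell $c'$, leaving all entries positive. It is *downhill* if $r_c>r_{c'}$ at every table strictly between its start and its end. By (1), this means that $I^*$ has negative derivative throughout.

A *split* replaces a row or column $x$ by $\lambda x$ and $(1-\lambda)x$, where $0<\lambda<1$. A *merge* is the inverse operation. Splits, merges and permutations of rows or of columns are called *neutral moves*. They preserve $I^*$, $I_\chi$ and every other quantity of the form $\sum a_ib_jf(r_{ij})$.

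**Definition.** Let $2\le K\le\infty$. A *metric of order $K$* is a real function $F$ on finite tables with at most $K$ rows and at most $K$ columns that is invariant under neutral moves. It *follows* $I^*$ if every downhill transfer strictly lowers $F$.

No continuity is required. Agreement in sign of the derivatives along transfers implies that $F$ follows $I^*$. In particular, Theorem 1 of [11] shows that $I_\chi$ follows $I^*$ at order 2.

**Remark:** The conjecture in [11] already fails for $2\times3$ tables. Differentiation gives

$$\frac{\partial I_\chi}{\partial p_{ij}}=2r_{ij}-\sum_l b_lr_{il}^2-\sum_l a_lr_{lj}^2 . \tag{2}$$

At $\frac1{15}\begin{pmatrix}3&1&1\\2&2&6\end{pmatrix}$ we have $r_{12}=r_{22}$, but moving mass from $(1,2)$ to $(2,2)$ raises $I_\chi$ at rate $48/175$. A short transfer in this direction which ends at this table is downhill and raises $I_\chi$.

## 3 The Transfer Theorem

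In Lemmas 1–7 there are $n\ge3$ rows, all transfers are within a row, and all neutral moves act on columns.

A column $x$ has *mass* $|x|=\sum_i x_i$ and *composition* $\hat x=x/|x|$. Its *level* in row $i$ is $\hat x_i$. Within a row, the ratios $r_{ij}$ are proportional to the levels. During a transfer, the level of the source strictly falls and that of the destination strictly rises. The transfer is therefore downhill exactly when the final level of the source is at least that of the destination. This condition involves no other column.

Inequalities, minima and maxima of vectors are taken coordinatewise, and $e_i$ denotes a unit vector. All compositions are positive.

We first show how to make and dispose of auxiliary columns. We then use them to let a downhill flow in one row drive an uphill flow in another, with almost no loss.

### 3.1 Auxiliary Columns

**Lemma 1**

Any two columns $x,y$ can be replaced by $x+y$ using at most $n$ downhill transfers and one merge.

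**Proof:**

Put $z=x+y$, $\theta=|x|/|z|$ and $d=x-\theta z$, so that $\sum d_i=0$. Order the rows with $d_i\ne0$ so that $d_is_i\le0$, where $s_i$ is the sum of $d$ over the rows after $i$. Such an order can be built backwards: if the rows already placed have nonzero sum, some unplaced row has the opposite sign.

In this order, move $d_i$ from $x$ to $y$, a negative amount being moved the other way. After row $i$ is treated, its two levels are

$$\frac{\theta z_i}{\theta|z|+s_i}\qquad\text{and}\qquad\frac{(1-\theta)z_i}{(1-\theta)|z|-s_i}.$$

Since $d_is_i\le0$, the transfer is downhill. The final columns are proportional and can be merged. □

We call this operation *mixing*. A *dilution* of a table $R$ is a table $U+\mu(R-U)$, where $0\le\mu\le1$ and $U$ is the product of the marginals of $R$. Every dilution can be reached with two extra columns. We mix a fraction $1-\mu$ of each column into a pool, and then return the pool to the columns in proportion to their original masses.

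**Lemma 2**

Let $x$ be a column and $z$ a positive vector. For each row $i$, choose a *partner* column other than $x$.

(a) If $z\le x$, then $x$ can be reduced to $z$ by finitely many downhill transfers to the partners, provided each partner's level in its row $i$ stays a fixed margin below $\hat z_i$.

(b) If $z\ge x$, then $x$ can be increased to $z$ by finitely many downhill transfers from the partners, provided these levels stay a fixed margin above $\hat z_i$.

**Proof:**

For (a), follow $x(t)=\min(x,tz)$ as $t$ decreases from a large value to 1. Coordinate $i$ changes only when it equals $tz_i$. Its level is then at least $\hat z_i$, since $|x(t)|\le t|z|$. For (b), follow $x(t)=\max(x,tz)$ as $t$ increases from 0 to 1. A changing coordinate then has level at most $\hat z_i$.

Divide the path into short pieces, and traverse each piece one coordinate at a time. By uniform continuity and the margin, these transfers are downhill when the pieces are short enough. □

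**Lemma 3**

Let $x,y$ be columns of different compositions, and let $Z$ be a finite set of compositions. There is a $\delta>0$ such that $x$ and $y$ can supply, on demand, any finite sequence of columns with compositions in $Z$ and total mass at most $\delta$. Apart from those supplied, at most six columns are present at any time.

**Proof:**

Put $\beta=\min(\hat x,\hat y)$, $\alpha=\max(\hat x,\hat y)$ and $\Delta=1-|\beta|>0$. We can make a column of any composition $t>\beta$. To do so, split a very light piece from $x$ and reduce it to a multiple of $t$ by Lemma 2(a). The partner in each row is whichever of $x,y$ has the lower level. Likewise, Lemma 2(b) makes any composition $t<\alpha$. Thus we may replace the pair by two light columns of such compositions, mixing the old pair into a single waste column.

Let $\beta_i$ be the largest coordinate of $\beta$, let $j,h$ be two other rows, and put $d=\min(\beta_i,\Delta)/2$. Make two successive replacements, with compositions arbitrarily close to

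$$(\beta+\Delta e_j,\ \ \beta+\Delta e_h)\qquad\text{and then}\qquad(\beta+\Delta e_i,\ \ \beta-de_i+\Delta e_j+de_h).$$

To see that this is possible, choose the second pair first. Take one member strictly above $\beta$ and the other strictly below $\beta+\Delta e_j+\Delta e_h$. These two bounds are the minimum and maximum of the first displayed pair, so the strict inequalities survive a close enough approximation of that pair.

The second displayed pair has minimum $\beta-de_i$. Hence one round lowers $|\beta|$ by at least

$$d/2\ \ge\ \tfrac14\min(|\beta|/n,\ 1-|\beta|).$$

Repeated rounds drive $|\beta|$ to zero. After finitely many, $\beta<z$ for every $z\in Z$.

The required columns can now be made as in the first paragraph. Making a total mass $\delta$ disturbs the final pair by at most a constant times $\delta$, so the strict inequalities persist when $\delta$ is small. □

### 3.2 Driving One Flow by Another

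For the moment, allow auxiliary columns to be *borrowed* and later *discarded*. Lemmas 3 and 1 will provide these two operations.

An *entry* $(i,\rho,m)$ is a request to add the real amount $m$ to row $i$ of a column whose level there is near $\rho\in(0,1)$. A *plan* is a finite list of entries whose amounts sum to zero in each row. Plans are added by concatenation and scaled by scaling their amounts. The *shipment* $[i:\rho\to\sigma]$ is the plan with entries $(i,\rho,-1)$ and $(i,\sigma,1)$. The *value* $V$ of a plan is the sum of $m\log\rho$ over its entries.

A plan is *$s$-feasible* if there are an $\eta>0$ and a finite set $Z$ of compositions with the following property. Assign to each entry $(i,\rho,m)$ a column whose level in row $i$ is within $\eta$ of $\rho$. Several entries may share a column. Let $\theta>0$ be at most $\eta$ times the least mass of an assigned column, and let $\delta>0$ be arbitrary. Then finitely many downhill transfers add the amount $\theta m$ for every entry, with no other net change to the assigned columns. They use borrowed columns with compositions in $Z$ and total mass below $\delta$, at most $s$ of which are present at any time.

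We use four rules.

- **(R1)** A shipment $[i:\rho\to\sigma]$ with $\rho>\sigma$ is 0-feasible.
- **(R2)** A positive linear combination of $s$-feasible plans is $s$-feasible.
- **(R3)** Entries with the same row and level may be combined by adding their amounts. This preserves $s$-feasibility.
- **(R4)** Deleting an entry of amount zero from an $s$-feasible plan gives an $(s+1)$-feasible plan.

For (R1), use one transfer. For (R2), run the plans in turn, with $\eta$ so small that the earlier plans do not disturb the hypotheses of the later ones. For (R3), assign the entries to the same column.

For (R4), borrow a column of mass $\delta/2$ with the required level, and assign it to the deleted entry. Run the old plan in $M$ batches of size $\theta/M$, each borrowing less than $\delta/(2M)$. Every batch restores the new column. If the new $\eta$ is small and $M$ is large, the old hypotheses hold at the start of every batch.

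**Lemma 4**

If $i\ne j$ and $\sigma+\sigma'<\min(1,\rho+\rho')$, then the plan

$$\rho\,[i:\rho\to\sigma]+\rho'\,[j:\rho'\to\sigma']$$

is 2-feasible.

**Proof:**

Choose $c>0$ with $\sigma+\sigma'+c<1<\rho+\rho'+c$. Since $n\ge3$, there is a composition $q$ whose coordinates outside $\{i,j\}$ sum to $c$. Replace coordinates $i,j$ of $q$ by $\rho,\rho'$ to obtain $\alpha$, and by $\sigma,\sigma'$ to obtain $\beta$. Then $|\alpha|>1>|\beta|$. For a small fixed $\kappa>0$, therefore,

$$\frac{\alpha+\kappa\beta}{|\alpha+\kappa\beta|}<\alpha,\qquad \frac{\beta}{|\beta|}>\beta. \tag{3}$$

Put $\zeta=\theta/M$. Borrow a *buffer* $(\delta/2)q$ and a *shuttle* $\zeta\kappa\beta$. Increase the shuttle to $\zeta(\alpha+\kappa\beta)$, taking rows $i,j$ from their sources and the other rows from the buffer. Then reduce it to $\zeta\kappa\beta$, giving rows $i,j$ to their destinations and the other rows to the buffer.

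This round ships the amounts $\zeta\rho$ and $\zeta\rho'$, and it restores both auxiliary columns. Repeat it $M$ times. For small $\eta$ and large $M$, (3) provides the margins required by Lemma 2 in every round, and the borrowed mass is below $\delta$. □

The next lemma pays for an arbitrary shipment with a fixed short one. The logarithm appears in the price as the integral of $1/t$.

**Lemma 5**

Let $0<\gamma\le\frac12$, $g=\gamma/2$ and $0<w\le\gamma/4$, and put $B=[j:g+w\to g]$. If $i\neq j$ and $\rho,\sigma\in[\gamma,1-\gamma]$, then

$$[i:\rho\to\sigma]+mB,\qquad m=\frac gw\Big(\log\frac\sigma\rho+\frac{6w}{\gamma^2}\Big),$$

is $(2+\lceil\log_2(1/w)\rceil)$-feasible.

**Proof:**

For $t,t'\in[\gamma,1-\gamma]$, Lemma 4 shows that the following plans are 2-feasible:

$$[i:t\to t']+\frac{g+w}{t}B\quad\text{if }t'-t<w,\qquad\quad [i:t\to t']-\frac gtB\quad\text{if }t'-t<-w. \tag{4}$$

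If $\sigma\ge\rho$, go from $\rho$ to $\sigma$ in $M=\lfloor(\sigma-\rho)/w\rfloor+1$ equal steps of the first kind. If $\sigma<\rho-w$, use $M=\lceil(\rho-\sigma)/w\rceil-1$ equal steps of the second kind. In both cases $M\le1/w$, and the step length $u$ satisfies $u\le2w$ and $M|u-w|\le w$.

Join the steps by recursive halving. To join two halves, add their plans, combine the entries coming from $B$, and combine and delete the two entries at the common level. This costs one auxiliary column per stage of the recursion. We obtain a $(2+\lceil\log_2M\rceil)$-feasible plan $[i:\rho\to\sigma]+m_0B$.

Let $S=\sum_l w/t_l$, where the $t_l$ are the starting levels of the steps. Replacing $w$ by $u$ changes $S$ by at most $w/\gamma$. The result is a Riemann sum for the monotone function $1/t$, with error at most $u/\gamma$. Hence

$$\big|\,S-|\log(\sigma/\rho)|\,\big|\le 3w/\gamma ,$$

and in particular $S\le\log(1/\gamma)+1\le1/\gamma$. By (4), $m_0w/g$ equals $(1+2w/\gamma)S$ in the first case and $-S$ in the second. In both cases $m_0<m$.

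If $\rho-w\le\sigma<\rho$, use (R1) with $m_0=0$. Again $m_0<m$, because $\log(\sigma/\rho)\ge-w/\gamma$. In every case, finish by adding the downhill shipment $(m-m_0)B$. □

**Lemma 6**

Let $0<\gamma\le\frac12$. Let $\nu$ be a positive combination of shipments with total amount at most 1, levels in $[\gamma,1-\gamma]$, and $V(\nu)\le-\gamma$. Then $\nu$ is $O(\log(1/\gamma))$-feasible, with an absolute implied constant.

**Proof:**

Write $\nu=\nu_1+\nu_2$, where $\nu_1$ consists of the shipments in row 1. Apply Lemma 5 to each of these, with $j=2$ and $w=\gamma^3/20$. By (R2) and (R3), a plan $\nu_1+mB$ is $O(\log(1/\gamma))$-feasible, where

$$V(\nu_1)\le mw/g\le V(\nu_1)+6w/\gamma^2 .$$

In particular $|m|w/g\le1/\gamma$. Consequently

$$V(-mB)=m\log(1+w/g)\le \frac{mw}{g}+|m|\Big(\frac wg\Big)^2\le V(\nu_1)+\frac{8w}{\gamma^2}\le V(\nu_1)+\frac\gamma2 .$$

The plan $\nu'=\nu_2-mB$ is a positive combination of shipments outside row 1. Its value is at most $-\gamma/2$, its total amount is at most $1/w$, and its levels lie in $[\gamma/2,1-\gamma/2]$.

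Apply Lemma 5 to its shipments with $j=1$, with $\gamma/2$ in place of $\gamma$, and with $w'=\gamma^3w/100$ in place of $w$. The error terms total at most $24w'/(\gamma^2w)<\gamma/2$. Thus $\nu'+m'B'$ is $O(\log(1/\gamma))$-feasible, where $B'$ is a downhill shipment and $m'<0$.

Finally, add the three plans $\nu_1+mB$, $\nu'+m'B'$ and $|m'|B'$. Combining the entries of $B$, and those of $B'$, leaves $\nu$ and at most four zero entries. Delete these by (R4). □

### 3.3 From Flows to Tables

**Lemma 7**

Let $P,Q$ be $n\times l$ tables with the same row sums and with entries at least $2\gamma$. Suppose that the derivative of $I^*$ at $Q$ in the direction $Q-P$ is at most $-2\gamma$. Then downhill transfers within rows, together with column splits and merges, turn $P$ into $Q$. Nothing is borrowed, and at most $l+O(\log(1/\gamma))$ columns are present at any time.

**Proof:**

By convexity, the derivative bound holds on the whole segment from $P$ to $Q$. In particular $I^*(P)>0$, so $P$ has two columns of different compositions.

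Let $a$ be the vector of row sums and $u=(1/l,\dots,1/l)^T$. Put $P'=(1-\lambda)P$ and $Q'=Q-\lambda au^T$. Write $Q'-P'$ as a sum of movements within rows, of total amount at most 1. At each point of the segment from $P'$ to $Q'$, the current levels turn these movements into a plan. By (1) and continuity, all these plans satisfy Lemma 6 if $\lambda>0$ is small.

Each plan can be run from any nearby point of the segment, for all sufficiently small $\theta$. By compactness, the segment can be traversed in finitely many steps. The borrowed compositions lie in a fixed finite set $Z$, and the total borrowed mass can be made arbitrarily small.

Now start from $P$. Split off a fraction $\lambda$ of each column in turn. Keep two pieces of different compositions, and mix the others into a waste column. Apply Lemma 3 to the two pieces and $Z$. Traverse the segment with borrowed mass below the resulting $\delta$, mixing discarded columns into the waste.

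At the end, mix everything outside $Q'$ into one column. Row sums are conserved, so this column is $\lambda a$. Split off its $l$ equal parts one at a time and mix them into the columns of $Q'$. The result is $Q$. □

**Lemma 8**

Let $3\le n\le k$ and $\varepsilon>0$. Let $P,Q$ be $n\times k$ tables with entries at least $\varepsilon$ and $I^*(P)\ge I^*(Q)+\varepsilon$. After a permutation of the columns of $Q$, there are a number $\gamma\ge(\varepsilon/k)^{O(1)}$ and $n\times k$ tables $T_0,\dots,T_M$, with entries at least $2\gamma$, such that:

1. $T_0$ is a dilution of $P$, and $Q$ is a dilution of $T_M$.
2. Consecutive tables have equal row sums or equal column sums. If $P$ and $Q$ have equal row sums, so do all the $T_j$.
3. The derivative of $I^*$ at $T_{j+1}$ in the direction $T_{j+1}-T_j$ is at most $-2\gamma$.

The proof is given in the Appendix.

**Theorem 1**

There is an absolute constant $C$ with the following property. Let $k\ge3$ and $\varepsilon>0$. Let $P,Q$ be tables with at most $k$ rows and at most $k$ columns, with entries at least $\varepsilon$, and with $I^*(P)\ge I^*(Q)+\varepsilon$. Then finitely many downhill transfers and neutral moves turn $P$ into $Q$, and no intermediate table has more than

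$$k+C\log(k/\varepsilon)$$

rows or columns. If $P$ and $Q$ have the same row sums and at least three rows, transfers within rows and neutral moves on columns suffice.

**Proof:**

Split rows and columns until both tables are $k\times k$. For the last assertion, split columns only. The entries can be kept at least $\varepsilon/k^2$, so Lemma 8 applies with this number in place of $\varepsilon$.

The two dilutions are carried out by Lemma 1. Each step from $T_j$ to $T_{j+1}$ is carried out by Lemma 7 if the row sums agree, and by its transpose otherwise. Each step uses $O(\log(1/\gamma))=O(\log(k/\varepsilon))$ extra columns or rows, which are released when it ends. Finally, undo the permutation and the splitting of $Q$. □

**Remark:** The last assertion needs three rows. With two rows, (2) shows that the partial derivatives of $I_\chi$ within a row equal a constant minus $(1-t)^2/(a_1a_2)$, where $t$ is the level. Hence every downhill transfer within a row lowers $I_\chi$.

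Now take a uniform binary input. Erasure with probability $4/5$ gives $I_\chi=1/5$ and $0.2$ bits of information. Reversal with probability $1/4$ gives $I_\chi=1/4$ and less than $0.19$ bits. Thus a positive table close to the first, with the same row sums, has more information than the second but cannot reach it by these moves.

## 4 Consequences for Metrics and Trees

Write $\tau_F$ for any maximum spanning tree under the edge weights $F$. Either feature of a pair may be used to index the rows of its table.

**Theorem 2**

Let $F$ be a metric of order $K$ that follows $I^*$.

(a) Suppose $k\ge3$, $\varepsilon>0$ and $K\ge k+C\log(k/\varepsilon)$. For tables with at most $k$ rows and columns and entries at least $\varepsilon$,

$$I^*(P)\ge I^*(Q)+\varepsilon\quad\Longrightarrow\quad F(P)>F(Q). \tag{5}$$

If all pairwise tables of a distribution $W$ of $N$ features are of this kind, then

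$$D(W\|W_{\tau_F})\le D(W\|W_{\tau^*})+(N-1)\varepsilon .$$

(b) Suppose $K=\infty$. Then $I^*(P)>I^*(Q)$ implies $F(P)>F(Q)$ for all tables, and $\tau_F$ is optimal for every $W$ with positive pairwise probabilities. If $F$ is also continuous on tables of each size, then $F=\varphi(I^*)$ for a strictly increasing function $\varphi$.

**Proof:**

Take the sequence of moves given by Theorem 1. Neutral moves preserve $F$, and downhill transfers lower it. At least one transfer occurs, since $I^*(P)\ne I^*(Q)$. This proves (5).

List the edges $f_1,\dots,f_{N-1}$ of $\tau_F$ and the edges $e_1,\dots,e_{N-1}$ of $\tau^*$ in decreasing order of $F$. The greedy property of maximum spanning trees gives $F(f_j)\ge F(e_j)$ for every $j$. By (5), $I^*(e_j)<I^*(f_j)+\varepsilon$. Summing and applying Theorem 0 proves (a).

When $K=\infty$, we may take $\varepsilon$ arbitrarily small, which gives the first two claims of (b). Suppose that $F$ is continuous and $I^*(P)=I^*(Q)$. After splitting, assume that $P$ has at least two rows and two columns. Along a line with both marginals fixed, $I^*$ is strictly convex. Hence there are tables $P'$ arbitrarily close to $P$ with $I^*(P')>I^*(Q)$, and continuity gives $F(P)\ge F(Q)$. By symmetry $F(P)=F(Q)$, so $F$ is a function of $I^*$. □

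Conversely, every strictly increasing function of $I^*$ is a metric of infinite order that follows $I^*$.

**Remark:** The last assertion of Theorem 1 gives a corresponding statement about segregation. Fix the population shares of three or more groups, and allow any number of schools, each containing every group. Suppose that an index is invariant under neutral moves on schools and obeys the strict principle of transfers. Then it respects every strict comparison made by mutual information, whatever its functional form.

We now show that spare values cannot be dispensed with in (5).

**Theorem 3**

For every $k\ge2$ and $\varepsilon>0$ there is a metric $F$ of order $k$ with the following properties. It is infinitely differentiable, and its derivative along every transfer has the same sign as that of $I^*$. Yet there are $k\times k$ tables $P,Q$ with

$$I^*(P)>\log k-\varepsilon,\qquad I^*(Q)<\varepsilon,\qquad F(P)<F(Q).$$

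**Proof:**

Fix $0<m\le1/(4k)$ and put $d=m^2/4$. Let $\psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For a $k\times k$ table with total off-diagonal mass $E$, and for $S\subseteq\{1,\dots,k\}$, put

$$f(S)=\sum_{i\in S}p_{ii}-m|S|-3d|S|^2,\qquad G=\psi\Big(2-\frac{2E}{d}\Big)\prod_{S\ne\emptyset}\psi\Big(\frac{f(S)}d\Big).$$

We claim that $G$ has nonnegative derivative when mass moves from $c$ to $c'$ and $r_c\le r_{c'}$. Where $G=0$ its derivative vanishes, since $G\ge0$. Where $G>0$ we have $E<d$ and all $p_{ii}>m$. It follows that

$$r_{ij}<\tfrac14<r_{ll}\quad(i\ne j),\qquad p_{ii}\le 1/r_{ii}\le p_{ii}+3d. \tag{6}$$

If $c$ is off the diagonal, no factor of $G$ decreases. If $c=(i,i)$, then (6) forces $c'=(j,j)$ with $p_{jj}\le p_{ii}+3d$. Only factors with $i\in S$ and $j\notin S$ could decrease. For these,

$$0<f(S\setminus\{i\})+f(S\cup\{j\})=2f(S)+p_{jj}-p_{ii}-6d .$$

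Thus $f(S)>d$, and the factor is locally constant. This proves the claim. When $r_c=r_{c'}$, applying it in both directions shows that the derivative of $G$ is zero.

On $k\times k$ tables define

$$F(R)=I^*(R)+(\log k)\sum_\pi G(R^\pi),$$

where $R^\pi$ runs over the column permutations of $R$. On all other tables of order $k$, put $F=I^*$. The claim gives the required agreement of signs. Since $G$ is invariant under simultaneous permutations of rows and columns, $F$ is invariant under separate ones. Where $G>0$, we have $p_{ii}p_{jj}>p_{ij}p_{ji}$ for $i\ne j$, so no two rows or columns are proportional. Hence $F$ is also invariant under splits and merges.

Let $Q$ have off-diagonal mass $d/2$ and $k-1$ diagonal entries equal to $2m$. Its last diagonal entry is at least $2m$, so $f(S)\ge|S|(m-3dk)\ge d$ for nonempty $S$. Therefore $G(Q)=1$ and $F(Q)\ge\log k$.

Let $P$ have equal diagonal entries and off-diagonal mass $2d$. Every $G(P^\pi)$ vanishes, so $F(P)=I^*(P)<\log k$. As $m\to0$, we have $I^*(P)\to\log k$ and $I^*(Q)\to0$. □

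## 5 Conclusion

We have studied what local agreement with mutual information implies for metrics on positive tables that are invariant under neutral moves. On tables that fill the whole alphabet, it can coexist with almost complete disagreement between distant tables. With logarithmically many spare values, it forces agreement to within $\varepsilon$ on tables with entries at least $\varepsilon$. On all finite alphabets, it forces an optimal dependence tree. Among continuous metrics of this kind, the property conjectured for $I_\chi$ in [11] can therefore hold only for increasing functions of $I^*$.

We have not shown that the logarithmic number of spare values is optimal, nor excluded that a bounded number suffices. We have also made no attempt to minimize the number of transfers.

## Appendix

**Proof of Lemma 8**

We join the two tables by a path on which the information stays high. We then dilute the points of this path so that the information falls at a steady rate.

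Put $h=I^*(Q)$ and $\xi=\varepsilon^2/32$. The letter $A$ denotes a bound of the form $(k/\varepsilon)^{O(1)}$, which may grow from line to line. Norms are $\ell_1$ norms, $a(R)$ is the vector of row sums of $R$, and $u=(1/k,\dots,1/k)^T$.

*Step 1: a slightly more informative target.* Let $U$ be the product of the marginals of $Q$, and put $v=(Q-U)/\|Q-U\|$. If $Q=U$, take any $v$ of norm 1 with zero row and column sums. Let $Q^+=Q+(\varepsilon/2)v$. Its entries are at least $\varepsilon/2$.

The function $t\mapsto I^*(Q+tv)$ has nonnegative derivative at 0. Its second derivative is $\sum v_{ij}^2/(q_{ij}+tv_{ij})$, which is at least 1 by the Cauchy–Schwarz inequality. Thus $I^*(Q^+)\ge h+4\xi$. By hypothesis, also $I^*(P)\ge h+4\xi$.

*Step 2: a connecting path.* In this step only, zero entries are allowed. Start at $P$. Whenever a row has two positive entries, move mass between them, in a direction of nonnegative derivative, until one vanishes. By convexity, $I^*$ does not decrease. After at most $nk$ segments, each row has one positive entry.

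If two rows now share a column, some column is empty, because $n\le k$. Move the mass of one of these rows there. Adding the two columns recovers the previous matrix, so $I^*$ stays at least at its previous value. After at most $n$ such segments, each row has its own column.

Do the same starting from $Q^+$. Permute the columns of $Q$ and $Q^+$ so that the two final matrices have the same support, and join these matrices by a segment. On this segment $I^*$ is the entropy of the row sums, which is concave.

We now have a path of $O(k^2)$ segments from $P$ to $Q^+$ on which $I^*\ge h+4\xi$. Its row sums are at least $\varepsilon$, and they are constant if $a(P)=a(Q)$.

*Step 3: making the path positive.* Put $S_\lambda(R)=(1-\lambda)R+\lambda\,a(R)u^T$. This replaces the column variable, with probability $\lambda$, by an independent uniform one. Conditioning on whether the replacement occurs gives

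$$I^*(S_\lambda(R))\ge I^*(R)-\lambda\log k-H(\lambda),$$

where $H$ is the binary entropy. Choose $\lambda\in[1/A,1/2]$ with $\lambda\log k+H(\lambda)\le\xi$. Apply $S_\lambda$ to the path, and join its ends to $P$ and $Q^+$ by segments. On the new path, all entries are at least $1/A$ and $I^*\ge h+3\xi$.

*Step 4: changing one marginal at a time.* On tables with entries at least $1/A$, the first and second derivatives of $I^*$ are bounded by $A$. Cut every segment into the same number of equal pieces. Replace each increment $v$ by the two increments $v-a(v)u^T$ and $a(v)u^T$. The first preserves row sums. The second preserves column sums, and it vanishes if $a(v)=0$.

This gives tables $P=R_0,\dots,R_M=Q^+$, where $M$ may be any multiple of twice the number of segments. Once $M$ exceeds a bound of the form $A$, their entries are at least $1/A$, and

$$I^*(R_j)\ge h+2\xi,\qquad \|R_{j+1}-R_j\|\le A/M.$$

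Here and below, the bounds $A$ do not depend on $M$.

*Step 5: a steady descent.* Let $U_j$ be the product of the marginals of $R_j$, and put

$$\phi_j(\mu)=I^*\big(U_j+\mu(R_j-U_j)\big),\qquad h_j=h+\xi(2-j/M).$$

The function $\phi_j$ is convex and nondecreasing on $[0,1]$, with $\phi_j(0)=0$ and $\phi_j(1)\ge h_j$. Choose $\mu_j$ with $\phi_j(\mu_j)=h_j$, and let $T_j=U_j+\mu_j(R_j-U_j)$. This table has the same marginals as $R_j$, and its entries are at least $1/A$. Property 2 follows. Property 1 holds because $Q$ lies on the segment from $U_M$ to $Q^+$ and $I^*(Q)<h_M$.

For $\mu_j\le\mu\le1$, convexity gives

$$\phi_j(\mu)\ge(\mu/\mu_j)\,h_j\ge h_j+\xi(\mu-\mu_j).$$

Also $|\phi_{j+1}-\phi_j|\le A/M$ uniformly on $[0,1]$, and $|h_{j+1}-h_j|=\xi/M$. Apply the displayed inequality to whichever of $\mu_j,\mu_{j+1}$ is smaller, taking $\mu$ to be the other. This gives $|\mu_{j+1}-\mu_j|\le A/M$, and hence $\|T_{j+1}-T_j\|\le A/M$.

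Since $I^*(T_{j+1})-I^*(T_j)=-\xi/M$, Taylor's theorem bounds the derivative in Property 3 by

$$-\xi/M+A/M^2 .$$

Some admissible $M\le(k/\varepsilon)^{O(1)}$ makes this at most $-\xi/(2M)$. Take $\gamma$ to be the smaller of $\xi/(4M)$ and half the least entry of the $T_j$. Then $\gamma\ge(\varepsilon/k)^{O(1)}$ and Property 3 holds. □
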